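# Active Learning of Projective-Plane Classes by Quantum Algorithms and the Optimal Query Exponent for DNF Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study quantum algorithms that learn recursive functions from value queries, for classes whose members encode a two-coloring of a projective plane of order $q$. The central task is to decide whether some line is entirely red. We prove that its bounded-error quantum query complexity is $q^{3/2-o(1)}$ in every projective plane. This gives an explicit DNF with $n$ variables and $n$ terms that needs $n^{3/4-o(1)}$ queries, and proves a conjecture of Bun, Kothari and Thaler up to a factor $n^{o(1)}$. More generally, for $G\le n^2$ the largest complexity of a DNF with $n$ variables and $G$ terms is $n^{1/2}G^{1/4-o(1)}$ as $G\to\infty$.

For bounded-error quantum learners that halt on every oracle, the corresponding class of recursive functions has query complexity $q^{3/2-o(1)}$. If a monochromatic line is promised, as in the classes of Freivalds and Zeugmann, then $O(q^{3/4}\log^3 q)$ queries suffice.

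## 1. Introduction

Inductive inference asks how a program for an unknown recursive function can be found from finitely many of its values (cf. Gold [14]). In *active* learning, which goes back to Angluin [2], the learner chooses the arguments. A *query inference machine* (abbr. QIM) asks for values $f(y)$, outputs one program and stops. Its cost on a class is the number of queries asked in the worst case. Programs refer to a fixed Gödel numbering $\varphi$.

Freivalds and Zeugmann [12] compared several types of QIMs on classes $\mathcal U_m$ built from a projective plane with $m=q^2+q+1$ points. The first $m$ values of a function color the points red or blue, and a monochromatic line reveals a program. In the Fano plane every coloring has such a line. In larger planes this is false, so they made its existence a promise. They showed that nondeterministic QIMs need $q+1$ queries, and gave two-query machines with $p$-adic amplitudes for $q\le4$. They also pointed out a resemblance to quantum computation.

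We ask what quantum machines can achieve on these classes, and what happens if the promise is removed.

**Definition 1.** *A* quantum QIM *with $T$ queries acts on the Hilbert space with basis $|y,b,w\rangle$, where $y,b,w\in\mathbb N$. Starting from $|0,0,0\rangle$, it applies unitary maps $U_0,\dots,U_T$ separated by queries*
$$|y,b,w\rangle\mapsto|y,b\oplus f(y),w\rangle ,$$
*where $\oplus$ is bitwise addition. Each $U_i$ maps every basis vector to a finite combination of basis vectors with algebraic coefficients, and a total algorithm computes this combination. The machine* learns *$f$ if measuring $w$ at the end gives a $\varphi$-program for $f$ with probability at least $2/3$.*

Thus our machines may err, and they halt on every oracle. Halting matters for the lower bound, since the values of our functions contain programs whose convergence a partial machine could await.

Without the promise, the learner faces the Boolean function LINE, which tells whether there is a red line. It is a DNF with $n=m$ variables and $n$ terms, and its complexity is tied to a question about formulas.

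Childs, Kimmel and Kothari [10] proved that every formula with $n$ variables and $G$ gates can be evaluated with $O(n^{1/2}G^{1/4})$ quantum queries. For $G\le n^2$ they showed this to be nearly optimal at every depth from three on. Depth two remained open. For linear size they obtained the lower bound $\tilde\Omega(n^{5/9})$, the best one we know of, and they suggested projective planes as a source of harder circuits. Bun, Kothari and Thaler [9] conjectured that some DNF of linear size needs $\Omega(n^{3/4})$ queries.

We prove the following for every fixed $\varepsilon>0$.

- For large $q$, LINE needs more than $q^{3/2-\varepsilon}$ quantum queries (Theorem 3). So does learning without the promise, in the sense of Definition 1 (Theorem 4). For both tasks $O(q^{3/2})$ queries suffice.
- For all $G\le n^2$, some DNF with at most $n$ variables and $G$ terms needs $\Omega(n^{1/2}G^{1/4-\varepsilon})$ queries (Theorem 5). This determines the exponent at depth two. It also determines the exponent for linear-size circuits of every constant depth (Corollary 1).
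- With the promise, a bounded-error quantum QIM learns $\mathcal U_m$ with $O(q^{3/4}\log^3q)$ queries (Theorem 6). This is polynomially fewer than nondeterministic QIMs need.

Our lower bound reads the Fourier expansion of the state as a record of the points known to the algorithm. This view is due to Zhandry [21], and to Hamoudi and Magniez [15] for biased bits. Belovs [4] and Gilani and Zhou [13] transfer such records to inputs with a planted certificate. These are the closest earlier arguments. Weights that vary slowly with the record appear in the dual learning graphs of Belovs and Rosmanis [5]. Our conclusion is that two final states are close, a type of bound studied in [1, 6].

The main new step is the construction of the weights. It iterates Moreau's proximal map [16]. Convex programs have been used in a similar spirit to obtain stable statistics in differential privacy [17]. The sampling argument in Lemma 1 is in the style of the container method [3, 19].

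## 2. Projective Planes and Quantum Algorithms

Fix any projective plane of order $q$ with point set $P=\{0,\dots,m-1\}$. It has $m$ lines. Each line has $q+1$ points, and each point is on $q+1$ lines. Two distinct points lie on exactly one line, and two distinct lines share exactly one point.

A *coloring* is a vector $x\in\{0,1\}^P$, where $0$ means red and $1$ means blue. We write $x^L$ for the coloring obtained from $x$ by making the line $L$ red. For $s,t\in\mathbb N$, we say that $f$ *encodes* $x$ with exponents $(s,t)$ if $f(y)=2^s$ at the red points and $f(y)=3^t$ at the blue points.

**Definition 2.** *The class $\mathcal W_m$ consists of the recursive functions $f$ that encode a coloring with exponents $s,t\ge1$ such that $\varphi_s=f$ if there is a red line, and $\varphi_t=f$ otherwise. The class $\mathcal U_m$ consists of those members of $\mathcal W_m$ whose coloring has a monochromatic line.*

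A red line and a blue line cannot coexist, so $\mathcal U_m$ is the class of [12]. For the Fano plane we have $\mathcal W_7=\mathcal U_7$.

A *quantum algorithm* for colorings is given by a unit vector $\psi^0$ in a Hilbert space $H$, unitary maps $U_1,\dots,U_T$, and mutually orthogonal projectors $E_y$, $y\in P$. Its states are
$$\psi^{\tau+1}(x)=U_{\tau+1}O_x\psi^\tau(x),\qquad\text{where } O_x=I-2\sum_y x_yE_y .$$
This includes the usual query model. We write $Q(F)$ for the number of queries needed to compute $F$ with error at most $1/3$. A color query can be simulated by two value queries, and intermediate measurements can be deferred.

We use three known facts.

**Fact 1** (cf. [18, 10]). *A formula over AND, OR, NOT with $\ell$ leaves has $Q=O(\sqrt\ell)$, and $Q(\mathrm{OR}_n)=\Theta(\sqrt n)$. For the block composition of nonconstant Boolean functions, $Q(F\circ F')=\Theta(Q(F)Q(F'))$.*

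**Fact 2** (amplitude amplification [7, 8]). *Suppose a procedure makes $c$ queries and succeeds with probability $a$, and let $0<\beta\le1$. There is an amplified procedure with $O((c+1)\beta^{-1/2}\log q)$ queries that has the same output distribution conditioned on success. Its success probability is always $O(a\beta^{-1}\log q)$, and it is at least $1-q^{-2}$ if $a\ge\beta$.*

**Fact 3** (repeated search [7]). *If at most $\ell$ of $n$ items are marked, where $\ell\ge1$, then all marked items can be listed with probability at least $0.99$ using $O(\sqrt{n\ell})$ queries.*

We continue with the Fourier expansion. Let $V\subseteq P$ and $0<p\le1/2$. Color each point of $V$ blue independently with probability $p$, and color all other points red. Put $\sigma=\sqrt{p(1-p)}$ and $\chi_S=\prod_{y\in S}(x_y-p)/\sigma$. Every $H$-valued function of the coloring has an expansion
$$\phi=\sum_{S\subseteq V}\chi_S\phi_S,\qquad \|\phi\|^2:=\mathbb E_x\|\phi(x)\|^2=\sum_S\|\phi_S\|^2 .$$

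The query acts on such functions by $(O\phi)(x)=O_x\phi(x)$. On the range of $E_y$, $y\in V$, it multiplies by $1-2x_y$. For $y\notin S$, this multiplication acts on the span of $\chi_S$ and $\chi_{S\cup\{y\}}$ by the orthogonal matrix
$$\begin{pmatrix}1-2p&-2\sigma\\-2\sigma&2p-1\end{pmatrix}.\tag{1}$$
On the orthogonal complement of these ranges, $O$ is the identity.

Finally, $S\triangle y$ denotes $S$ with the membership of $y$ reversed. We put $a_+=\max\{a,0\}$ and $v(L)=\sum_{y\in L}v_y$.

## 3. Results

We begin with the upper bound.

**Theorem 1.** *We have $Q(\mathrm{LINE})=O(q^{3/2})$, and there is a quantum QIM learning $\mathcal W_m$ with $O(q^{3/2})$ queries.*

*Proof.* LINE has a formula with $m(q+1)$ leaves, so Fact 1 applies. The value of LINE tells which color carries a correct program. The machine finds a point of that color with $O(\sqrt m)$ queries and outputs the exponent of its value. ∎

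We turn to the lower bound. We shall take a random coloring that has $O(\log q)$ blue points per line and make one random line red. The algorithm cannot notice this while its record meets that line in boundedly many points. The difficulty is that one new point may push many lines past any fixed bound at once. We therefore replace the sharp bound by weights that change little when a point is added.

Fix $0<\varepsilon<1/2$. Until the end of the proof of Theorem 2, $q$ is sufficiently large in terms of $\varepsilon$ alone. We use the constants
$$h=\lceil8/\varepsilon\rceil,\qquad k=16^{h+1},\qquad j=h(k+1)$$
and the parameters
$$r=q^{1-\varepsilon},\qquad D=\lceil q^{\varepsilon/4}\rceil,\qquad \kappa=3\ln q,\qquad \omega=\frac{4\kappa}{q+1}.$$

**Definition 3.** *A line is $a$-*rich *for a set $Z$ if it contains at least $a$ points of $Z$. Let $N_a(Z)$ be the number of such lines. A set $S\subseteq P$ is* sparse *if*

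(1) *$|S|\le r$,*

(2) *no line contains more than $D$ points of $S$, and*

(3) *$N_k(Z)\le D|Z|$ for all $Z\subseteq S$.*

**Lemma 1.** *There is a family $\mathcal Z$ of point sets with $\sum_{Z\in\mathcal Z}\omega^{|Z|}\le q^32^{-D}$ such that every nonsparse set of size at most $r$ contains a member of $\mathcal Z$.*

*Proof.* First, put all $D$-element subsets of lines into $\mathcal Z$. They contribute at most $m(4e\kappa/D)^D\le m2^{-D}$ to the sum.

Next, consider integers $z,a,b$ with $D\le z\le r$, $a\in\{16,16^2,\dots,16^h\}$ and $2\le b\le q+1$. For $Z_0\subseteq P$, let $C(Z_0)$ be the set of points that lie on at least $b$ lines which are $a$-rich for $Z_0$. Put into $\mathcal Z$ all sets $Z_0\cup Z_1$ such that
$$|Z_0|\le z/4,\qquad |C(Z_0)|\le q^{\varepsilon/4}z^2,\qquad Z_1\subseteq C(Z_0)\setminus Z_0,\qquad |Z_1|=\lceil z/2\rceil .$$
Note that $z/4\le m\omega$ and $2eq^{\varepsilon/4}z\omega<1$. So the contribution for fixed $z,a,b$ is at most
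$$\Big(\frac{4em\omega}{z}\Big)^{z/4}\big(2eq^{\varepsilon/4}z\omega\big)^{z/2}
=\big(16e^3q^{\varepsilon/2}m\omega^3z\big)^{z/4}\le2^{-z}.$$
The last step uses $m\omega^3=O(\kappa^3/q)$ and $z\le q^{1-\varepsilon}$. Summing over $z,a,b$ gives the asserted bound.

Now let $|S|\le r$. If Condition (2) fails, then $S$ contains a member of the first kind. Suppose that Condition (3) fails, and define
$$d_a=\max_{\emptyset\ne Z\subseteq S}N_a(Z)/|Z| .$$
Then $d_k>D$. Since two points determine a line, we also have $d_{16}\le q$. Hence some $a\in\{16,\dots,16^h\}$ satisfies $d_a\le q^{\varepsilon/8}d_{16a}$.

Put $d=d_{16a}\ge d_k>D$, let $Z$ attain this maximum, and let $z=|Z|$. From $dz\le z^2/2$ we get $z\ge D$. Every point of $Z$ lies on at least $d$ lines that are $16a$-rich for $Z$, since otherwise deleting it would increase the ratio. In particular, $b=\lceil d/2\rceil$ lies between $2$ and $q+1$.

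Choose $Z_0\subseteq Z$ by keeping each point independently with probability $1/8$. By the Chernoff bound, a line that is $16a$-rich for $Z$ fails to be $a$-rich for $Z_0$ with probability at most $e^{-a/4}<1/50$. By Markov's inequality, a given point of $Z$ lies outside $C(Z_0)$ with probability at most $2/50$. So more than $z/4$ points of $Z$ lie outside $C(Z_0)$ with probability at most $8/50$. Moreover, $|Z_0|>z/4$ has probability at most $1/2$.

Fix $Z_0$ for which neither event occurs. Then $Z\setminus Z_0$ contains at least $z/2$ points of $C(Z_0)$. Counting pairs of lines gives
$$|C(Z_0)|\,b(b-1)\le N_a(Z_0)^2\le(q^{\varepsilon/8}dz/4)^2 .$$
As $b(b-1)\ge d^2/8$, we obtain $|C(Z_0)|\le q^{\varepsilon/4}z^2$. So $S$ contains a member of the second kind. ∎

The next lemma provides the weights.

**Lemma 2.** *There are numbers $\alpha_S(L)\in[0,1]$, for all $S\subseteq P$ and all lines $L$, such that*

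(1) *$\alpha_S(L)=1$ if $S\cap L=\emptyset$,*

(2) *$\sum_L(\alpha_S(L)-\alpha_{S\triangle y}(L))^2\le D^4$ for all $S$ and $y$, and*

(3) *if $S$ differs from a sparse set in at most one point and $\alpha_S(L)>0$, then $|S\cap L|\le j$.*

*Proof.* Put $\Lambda=2D^4$. For a nonnegative vector $c\in\mathbb R^P$, let $v$ be the unique nonnegative vector minimizing the strictly convex function
$$\frac12\sum_L\big((v(L)-k)_+\big)^2+\frac\Lambda2\|c-v\|_2^2 .$$
Define
$$u_L=(v(L)-k)_+,\qquad \lambda_y=\sum_{L\ni y}u_L,\qquad c'=c-v .$$
The gradient at $v$ is $\lambda-\Lambda c'$. Its coordinates are nonnegative, and they vanish where $v_y>0$. Consequently,
$$c'_y=\min\{c_y,\lambda_y/\Lambda\}\qquad\text{and}\qquad 0\le v\le c .\tag{2}$$

Consider two inputs $c$, and let $\Delta$ denote the difference of corresponding quantities. At either minimizer, the derivative in the direction of the other one is nonnegative. Adding these two inequalities gives
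$$\Lambda\langle\Delta c',\Delta v\rangle\ge\langle\Delta\lambda,\Delta v\rangle=\sum_L\Delta u_L\,\Delta v(L)\ge\|\Delta u\|_2^2 .$$
The last step holds because $a\mapsto(a-k)_+$ is nondecreasing and $1$-Lipschitz. Since $\Delta c=\Delta c'+\Delta v$, we conclude that
$$\|\Delta c\|_2^2\ge\|\Delta c'\|_2^2+\frac2\Lambda\|\Delta u\|_2^2 .\tag{3}$$

Now let $c^0$ be the indicator vector of $S$. For $i=1,\dots,h$, apply the construction to $c^{i-1}$, and call the resulting vectors $v^i$, $u^i$ and $c^i$. Define
$$\alpha_S(L)=\Big(1-\max_{1\le i\le h}u^i_L\Big)_+ .$$

By (2), every $v^i$ is supported on $S$. This gives Assertion (1). For $S$ and $S\triangle y$ we have $\|\Delta c^0\|_2=1$. Summing (3) yields $\sum_i\|\Delta u^i\|_2^2\le\Lambda/2=D^4$, and Assertion (2) follows.

For Assertion (3), let $S$ differ from a sparse set $S_0$ in at most one point. Every line has at most $D+1\le2D$ points of $S$. If $Z\subseteq S$, then a line with more than $k$ points of $Z$ is $k$-rich for $Z\cap S_0$. There are at most $D|Z|$ such lines, and so
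$$\sum_L(|Z\cap L|-k)_+\le D^2|Z| .$$
A vector $c\in[0,1]^P$ supported on $S$ is the average of the indicators of its level sets $\{y: c_y>\theta\}$, $0\le\theta\le1$. By convexity, it satisfies $\sum_L(c(L)-k)_+\le D^2\|c\|_1$. Using (2), we get
$$\|c'\|_1\le\frac1\Lambda\sum_{y\in S}\lambda_y\le\frac{2D}\Lambda\sum_Lu_L\le\frac{2D^3}\Lambda\|c\|_1=\frac{\|c\|_1}D .$$
Therefore $\|c^h\|_1\le(r+1)D^{-h}\le1$. If $\alpha_S(L)>0$, then $v^i(L)<k+1$ for all $i$. Hence
$$|S\cap L|=\sum_{i=1}^hv^i(L)+c^h(L)<j+1 .$$
This proves Assertion (3). ∎

To show that records are almost always sparse, we need two estimates.

**Lemma 3.** *For every $V$ and $p$ as in Section 2, the states of every quantum algorithm satisfy*

(1) *$\sum_{S\supseteq Z}\|\psi^\tau_S\|^2\le(4p)^{|Z|}$ for all $Z\subseteq V$, and*

(2) *$\sum_S4^{|S|}\|\psi^\tau_S\|^2\le e^{4\tau\sqrt p}$.*

*Proof.* Let $\partial_y\phi=\sigma(\phi|_{x_y=1}-\phi|_{x_y=0})$. This operator maps $\chi_S$ to $\chi_{S\setminus\{y\}}$ if $y\in S$, and to zero otherwise. Thus the sum in Assertion (1) is the squared norm of $(\prod_{y\in Z}\partial_y)\psi^\tau$. Every value of this function is $\sigma^{|Z|}$ times a signed sum of $2^{|Z|}$ unit vectors. Assertion (1) follows.

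Let $W$ multiply the coefficient of $\chi_S$ by $2^{|S|}$. It commutes with every $U_i$. Conjugation by $W$ changes the off-diagonal entries of the matrix (1) to $-\sigma$ and $-4\sigma$, which is a perturbation of norm $2\sigma$. Hence $\|WOW^{-1}\|\le1+2\sigma\le e^{2\sqrt p}$. Since $\|W\psi^0\|=1$, Assertion (2) follows. ∎

We can now prove the statement from which all our lower bounds are derived.

**Theorem 2.** *Let $0<\varepsilon<1/2$, let $q$ be sufficiently large in terms of $\varepsilon$, and let $\kappa/(q+1)\le p\le1/2$. Every projective plane of order $q$ has a set $V$ of at most $4\kappa q/p$ points with the following property. For every quantum algorithm with*
$$T\le\frac{q^{1-\varepsilon}}{4\sqrt p}$$
*queries there are a coloring $x$ and a line $L$ such that $x$ is red outside $V$, $x$ has no monochromatic line, and $\|\psi^T(x)-\psi^T(x^L)\|\le1/10$.*

*Proof.* We first choose $V$. Keep each point independently with probability $\gamma=\kappa/(p(q+1))\le1$. Each of the following conditions holds with probability $1-o(1)$.

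(a) $|V|\le2\gamma m\le4\kappa q/p$.

(b) $p|L\cap V|\le6\kappa$ for every line $L$.

(c) The random coloring of Section 2 has a monochromatic line with probability at most $1/4$.

(d) $\sum_{Z\in\mathcal Z,\,Z\subseteq V}(4p)^{|Z|}\le2^{-D/2}$.

Conditions (a) and (b) follow from Chernoff bounds. For (b), the mean of $|L\cap V|$ is $\kappa/p\ge2\kappa$, so a given line fails with probability at most $2^{-12\kappa}$. Conditions (c) and (d) follow from Markov's inequality. Indeed, the probability in (c) has expectation at most $2m(1-\gamma p)^{q+1}\le2me^{-\kappa}=O(1/q)$. The sum in (d) has expectation $\sum_{Z\in\mathcal Z}\omega^{|Z|}\le q^32^{-D}$.

Fix such a set $V$, and consider any algorithm with $T\le r/(4\sqrt p)$ queries. Split each $\psi^\tau$ into its *sparse part*, which contains the terms with sparse $S$, and a remainder. By Lemma 3, the sets of size greater than $r$ contribute at most $(e/4)^r$ to the squared norm. By Lemmas 1 and 3 and Condition (d), the other nonsparse sets contribute at most $2^{-D/2}$. So the remainder has norm at most
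$$\eta=\big((e/4)^r+2^{-D/2}\big)^{1/2},$$
which is eventually smaller than every fixed power of $1/q$.

Next, we bound the operator $R_L$ defined by $(R_L\phi)(x)=\phi(x^L)$. The coloring $x^L$ is distributed as $x$ conditioned on $L$ being red. By (b), every $\phi$ therefore satisfies
$$\|R_L\phi\|^2\le(1-p)^{-|L\cap V|}\|\phi\|^2\le e^{12\kappa}\|\phi\|^2=q^{36}\|\phi\|^2 .\tag{4}$$
For $S$ disjoint from $L$ we have
$$(R_L\phi)_S=\sum_{J\subseteq L\cap V}\Big(-\sqrt{p/(1-p)}\Big)^{|J|}\phi_{S\cup J},$$
and all other coefficients of $R_L\phi$ vanish. Put $B=(1+12\kappa)^{j+1}$, which is polylogarithmic in $q$. By (b), the sum of $(2p)^{|J|}$ over all $J\subseteq L\cap V$ with $|J|\le j+1$ is at most $B$. So the Cauchy–Schwarz inequality gives
$$\|R_L\phi\|^2\le B\|\phi\|^2\quad\text{if }\phi_S=0\text{ whenever }|S\cap L|>j+1 .\tag{5}$$

Now let $A_L$ multiply the coefficient of $\chi_S$ by $\alpha_S(L)$. It commutes with every $U_i$. For a family of functions $\xi^L$ indexed by the lines, we use the norm
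$$\|\xi^L\|_{\rm av}=\Big(\frac1m\sum_L\|\xi^L\|^2\Big)^{1/2}.$$
We claim that
$$\delta_\tau=\|R_L(I-A_L)\psi^\tau\|_{\rm av}$$
stays small. Since $\psi^0$ is constant, $\delta_0=0$. With $C_L=OA_L-A_LO$ we have
$$(I-A_L)\psi^{\tau+1}=U_{\tau+1}O(I-A_L)\psi^\tau+U_{\tau+1}C_L\psi^\tau .$$
The maps $U_{\tau+1}$ and $O$ preserve the norm at each individual coloring, and in particular at $x^L$. Hence
$$\delta_{\tau+1}\le\delta_\tau+\|R_LC_L\psi^\tau\|_{\rm av}.\tag{6}$$

Let $\phi$ be the sparse part of $\psi^\tau$. The diagonal entries of (1) cancel in $C_L$, and so
$$(C_L\phi)_S=2\sigma\sum_{y\in V}\big(\alpha_S(L)-\alpha_{S\triangle y}(L)\big)E_y\phi_{S\triangle y}.\tag{7}$$
The ranges of the $E_y$ are orthogonal. Thus Assertion (2) of Lemma 2 gives
$$\sum_L\|C_L\phi\|^2\le4\sigma^2D^4\sum_{S,y}\|E_y\phi_{S\triangle y}\|^2\le4pD^4 .$$

If a summand in (7) is nonzero, then $S\triangle y$ is sparse and one of the two weights is positive. Assertion (3) of Lemma 2 then implies $|S\cap L|\le j+1$. So (5) applies to $C_L\phi$. For the remainder of $\psi^\tau$ we use (4) and $\|C_L\|\le2$. Summing (6), and using $T\le q^2$, we obtain
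$$\delta_T\le T\Big(\sqrt{4pD^4B/m}+2q^{18}\eta\Big)\le\frac{rD^2\sqrt B}{2q}+2q^{20}\eta=o(1).\tag{8}$$
Here we have used $rD^2/q=O(q^{-\varepsilon/2})$.

It remains to compare the final states. Let $\Pi_L$ keep exactly the coefficients with $S\cap L=\emptyset$. Then $R_L\Pi_L=\Pi_L$, and $A_L\Pi_L=\Pi_L$ by Assertion (1) of Lemma 2. Writing $\psi=\psi^T$, we get
$$R_L\psi-\psi=R_L(I-A_L)\psi+R_LA_L(I-\Pi_L)\psi-(I-\Pi_L)\psi .$$
The first term is bounded by (8). Let $\phi$ now be the sparse part of $\psi$. A sparse set meets at most $r(q+1)$ lines, so
$$\|(I-\Pi_L)\phi\|_{\rm av}^2\le r(q+1)/m\le q^{-\varepsilon}.$$
By Assertion (3) of Lemma 2, estimate (5) applies to $A_L(I-\Pi_L)\phi$. This gives
$$\|R_LA_L(I-\Pi_L)\phi\|_{\rm av}^2\le Bq^{-\varepsilon}.$$
The remainder of $\psi$ contributes at most $(q^{18}+1)\eta$ to the last two terms. Altogether, for a uniformly random line $L$,
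$$\mathbb E_{x,L}\|\psi^T(x^L)-\psi^T(x)\|^2=o(1).$$
So the distance exceeds $1/10$ with probability $o(1)$. Together with (c), this yields the required $x$ and $L$. ∎

**Theorem 3.** *Let $\varepsilon>0$, and let $q$ be sufficiently large in terms of $\varepsilon$. For every projective plane of order $q$ we have $Q(\mathrm{LINE})>q^{3/2-\varepsilon}$. The same bound holds for deciding whether there is a monochromatic line.*

*Proof.* We may assume $\varepsilon<1$. Apply Theorem 2 with $\varepsilon/2$ in place of $\varepsilon$ and with $p=\kappa/(q+1)$. For large $q$ it covers all algorithms with at most $q^{3/2-\varepsilon}$ queries. The coloring $x^L$ has a red line, while $x$ has no monochromatic line. Yet the two acceptance probabilities differ by at most $1/5$. ∎

**Comment.** By Fact 1, every formula for LINE over AND, OR, NOT has at least $m^{3/2-o(1)}$ leaves. So the formula that simply lists the lines is nearly optimal.

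A learner may output any correct program, and so it need not compute LINE. For this reason the next proof uses the closeness of the states. It also uses Smullyan's double fixed point theorem [20], as was done for the Fano plane in [12]. That theorem states that for all recursive $g_1,g_2$ there are $s,t$ with $\varphi_s=\varphi_{g_1(s,t)}$ and $\varphi_t=\varphi_{g_2(s,t)}$.

**Theorem 4.** *Let $\varepsilon>0$, and let $q$ be sufficiently large in terms of $\varepsilon$. No quantum QIM in the sense of Definition 1 learns $\mathcal W_m$ with at most $q^{3/2-\varepsilon}$ queries.*

*Proof.* Suppose there is such a machine. Let $f_{x,s,t}$ encode $x$ with exponents $(s,t)$ and vanish outside $P$. For fixed $s,t$, put $d=2^s\oplus3^t$, and let $E_y$ project onto the closed span of the vectors $|y,b,w\rangle-|y,b\oplus d,w\rangle$. A query to $f_{x,s,t}$ equals $O_x$ followed by the query for the all-red coloring. So the machine is a quantum algorithm for colorings.

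As in the proof of Theorem 3, there are a coloring $x$ without a red line and a coloring $x'$ with a red line whose final states have distance at most $1/10$. By Definition 1, all final states are computable finite vectors of algebraic numbers. We can therefore compute the first such pair from $s$ and $t$.

For $s,t\ge1$, let $g_1(s,t)$ be a program for $f_{x',s,t}$ and let $g_2(s,t)$ be a program for $f_{x,s,t}$. If $s=0$ or $t=0$, let both be a fixed program for a function different from $\varphi_0$.

Take a double fixed point $(s,t)$. By the last convention, $s,t\ge1$. Thus $\varphi_s=f_{x',s,t}$ and $\varphi_t=f_{x,s,t}$ are two distinct members of $\mathcal W_m$. The probability of outputting a program for $\varphi_s$ must be at least $2/3$ on the first and at most $1/3$ on the second. But these probabilities differ by at most $1/5$, a contradiction. ∎

Varying $p$ in Theorem 2 gives the whole range of DNF sizes.

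**Theorem 5.** *For every $\varepsilon>0$ there is a $c>0$ such that, for all $n$ and all $1\le G\le n^2$, some DNF $F$ with at most $n$ variables and at most $G$ terms satisfies*
$$Q(F)\ge c\,n^{1/2}G^{1/4-\varepsilon}.$$

*Proof.* We may assume $\varepsilon<1/2$. For bounded $G$, a single term with $n$ variables suffices. Otherwise, let $q$ be the largest power of two not exceeding $\sqrt G/(24\ln G)$, and take a plane of order $q$. Then $m\le G$ and $4\kappa q\le n/2$.

If $n\le4q(q+1)$, apply Theorem 2 with $p=4\kappa q/n$. Fixing the points outside $V$ to red turns LINE into a DNF $F$ with at most $n$ variables and at most $m$ terms. It satisfies
$$Q(F)>\frac{q^{1-\varepsilon}}{4\sqrt p}=\frac{n^{1/2}q^{1/2-\varepsilon}}{8\sqrt\kappa}.$$

If $n>4q(q+1)$, replace each variable $x_y$ of LINE by the OR of $\lfloor n/m\rfloor$ new variables. All variables of LINE occur negated, so the result $F$ is again a DNF with $m$ terms. By Fact 1 and Theorem 3,
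$$Q(F)=\Omega\big(q^{3/2-\varepsilon}\sqrt{n/m}\big)=\Omega(n^{1/2}q^{1/2-\varepsilon}).$$

Since $q=\Theta(\sqrt G/\ln G)$, the theorem follows in both cases. ∎

The matching upper bound $O(n^{1/2}G^{1/4})$ is Theorem 2 of [10]. Note that the formulas in the first case depend on the random set $V$, and so they are not explicit.

Bun, Kothari and Thaler [9] proved that circuits of depth $d$ with $O(n)$ AND and OR gates of unbounded fan-in have $Q=\tilde O(n^{1-2^{-d}})$. They observed that a hard DNF of quadratic size would give a matching lower bound through a construction from [10]. Theorem 5 supplies this DNF up to a factor $n^{\varepsilon}$.

**Corollary 1.** *For all fixed $d\ge1$ and $\varepsilon>0$ there are circuits of depth $d$ with at most $n$ inputs and $O(n)$ gates that need $\Omega(n^{1-2^{-d}-\varepsilon})$ quantum queries.*

*Proof.* For $d=1$ take $\mathrm{OR}_n$. For the induction step we use Lemma 4 of [10]. Given circuits $F_i$ with $n_i$ inputs, depth $d_i$ and $G_i$ gates, $i=1,2$, it provides a circuit with $4n_1n_2$ inputs, depth $d_1+d_2-1$, at most $2G_1+4n_1G_2$ gates, and complexity $\Omega(Q(F_1)Q(F_2))$.

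Take $n_1=n_2=\lfloor\sqrt n/2\rfloor$. By Theorem 5 there is a DNF $F_1$ with at most $n_1^2$ terms and $Q(F_1)=\Omega(n_1^{1-\varepsilon})$. Let $F_2$ be the circuit for depth $d-1$. The resulting circuit has depth $d$ and $O(n)$ gates, and its exponent is
$$\tfrac12(1-\varepsilon)+\tfrac12\big(1-2^{-(d-1)}-\varepsilon\big)=1-2^{-d}-\varepsilon .$$
This completes the induction. ∎

Finally, we return to the class $\mathcal U_m$. By Theorem 3, checking that a coloring has a monochromatic line costs $q^{3/2-o(1)}$ queries. Learning under this promise is much cheaper. The elimination by random candidates used below is in the spirit of quantum minimum finding [11].

**Theorem 6.** *There is a quantum QIM learning $\mathcal U_m$ with $O(q^{3/4}\log^3q)$ queries.*

*Proof.* We may assume that $q$ is large. It suffices to determine the color of the monochromatic lines. Every line contains a point of that color, so a program can then be found with $O(\sqrt q\log q)$ further queries.

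A constant number of random queries finds, with probability at least $0.99$, a color that occupies at most $3/4$ of the points. By symmetry, suppose that it is red.

Let $K$ be the line-point incidence matrix, let $J$ be the all-ones matrix, and put $\mu=(q+1-\sqrt q)/m$. The matrix $(K-\mu J)/\sqrt q$ fixes the all-ones vector. Since $K^{\mathsf T}K=qI+J$, it maps the orthogonal complement of that vector isometrically to itself. So it is orthogonal. Apply it to the state $m^{-1/2}\sum_y(-1)^{x_y}|y\rangle$. The amplitude of each red line is at least
$$\frac{q+1-\mu m/2}{\sqrt{qm}}\ge\frac1{2\sqrt q}.$$
Thus one color query samples from a distribution $\rho$ on lines that gives every red line probability at least $1/(4q)$.

Consider the following procedure. Sample a line from $\rho$, search it for a blue point using Fact 2 with $\beta=q^{-1/2}/2$, and succeed if none is found. A red line always passes this test. A line with more than $\sqrt q$ blue points passes with probability at most $q^{-2}$.

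Amplify the whole procedure with $\beta=1/(4q)$, at a cost of $O(q^{3/4}\log^2q)$ queries. If it fails, answer "blue". Otherwise let $L_0$ be the line obtained. By Fact 2, the probability of obtaining a line with more than $\sqrt q$ blue points is $O(q^{-1}\log q)$.

List the blue points of $L_0$ with $O(q^{3/4})$ queries by Fact 3. If there are none, answer "red". Otherwise, let $\nu$ be the uniform distribution on the at most $2q^{3/2}$ lines through these points. Every blue line is among them. From now on put $\beta=q^{-3/2}/4$. Every red line has $\rho$-probability at least $\beta$, and every blue line has $\nu$-probability at least $\beta$.

For every ordered pair of lines $(L,M)$, equal or not, fix a common point $z(L,M)$. We build lists $L_1,L_2,\dots$ and $M_1,M_2,\dots$ in rounds. After $i$ rounds, call $L$ a *red candidate* if $z(L,M_1),\dots,z(L,M_i)$ are all red. Call $M$ a *blue candidate* if $z(L_1,M),\dots,z(L_i,M)$ are all blue. Red lines are always red candidates, and blue lines are always blue candidates.

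In round $i+1$, use Fact 2 to draw $L_{i+1}$ from $\rho$ conditioned on the red candidates. Independently, draw $M_{i+1}$ from $\nu$ conditioned on the blue candidates. If the first draw fails, answer "blue". If only the second fails, answer "red". In each round, a wrong answer has probability at most $q^{-2}$.

Let $X_i$ be the $\rho$-mass of the red candidates times the $\nu$-mass of the blue candidates after $i$ rounds. Put $X_i=0$ if the machine has already answered. Condition on the past and on the success of both draws in round $i+1$. Let $\theta$ be the probability that $z(L,M)$ is red when $L$ and $M$ are drawn independently from the two conditional distributions.

The surviving fraction of the red mass depends only on $M_{i+1}$ and has mean $\theta$. The surviving fraction of the blue mass depends only on $L_{i+1}$ and has mean $1-\theta$. As $\theta(1-\theta)\le1/4$, we get $\mathbb EX_i\le4^{-i}$.

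By Fact 2, both draws of round $i+1$ succeed with probability $O(X_i\beta^{-2}\log^2q)$. For $i=\lceil2\log_2q\rceil$ the expectation of this bound is $o(1)$. So we may stop after $O(\log q)$ rounds, each costing $O(q^{3/4}\log^2q)$ queries. The total error is at most $0.02+o(1)$. ∎

## 4. Conclusions

The promise of a monochromatic line has a large effect on bounded-error quantum learners that halt on every oracle. With it, they need polynomially fewer queries than nondeterministic learners. Without it, they need $q^{3/2-o(1)}$ queries, so that a direct quantum search through all lines is nearly optimal. The same lower bound determines the query exponents of DNF formulas and of linear-size circuits of constant depth.

Our lower bounds lose a subpolynomial factor. In particular, we have not proved the conjecture of [9] in its exact form $\Omega(n^{3/4})$, and we do not know whether the loss is necessary. We also do not know whether the exponent $3/4$ in Theorem 6 is optimal.
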